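# The Sharp Efficiency of Composite Quantile Loss for Change Point Localization in High-dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much accuracy can be lost when the composite quantile loss replaces the squared loss in localizing change points of a linear model. The usual guarantee is a relative efficiency of at least 86.4%, but it concerns the estimation of coefficients. We show that it fails for the localization of jumps of fixed size: the worst-case efficiency is zero, for any number of quantiles and even under Gaussian noise. We then weight each observation by an explicit function of its fitted jump. With a growing number of quantiles, the worst-case efficiency of the weighted loss over all bounded designs, jump sizes and centered noise distributions is exactly $12-8\sqrt2\approx68.6\%$, and no other such weight does better. For changes in a mean, the same constant is sharp without weights. The main tool is a sharp convex-order inequality of Hodges–Lehmann type that holds at every shift.

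**Keywords:** Change point localization, Composite quantile regression, Relative efficiency, Convex order, High dimensions, Heavy tail

## 1. Introduction

Sequentially collected data often contain both structural breaks and heavy-tailed noise. A robust loss protects change point estimators against heavy tails, and one would like to know what this protection costs when the tails are light. We study the question in the model

$$Y_i=\boldsymbol X_i^\top\boldsymbol\beta_m+\varepsilon_i,\qquad \eta_m<i\le\eta_{m+1},\quad m=0,\dots,M, \tag{1.1}$$

where $0=\eta_0<\eta_1<\dots<\eta_{M+1}=n$. The covariates $\boldsymbol X_i\in\mathbb R^p$ are i.i.d., and the noises $\varepsilon_i\sim F$ are i.i.d. and independent of the covariates. The dimension $p$ may exceed $n$.

Least squares (LS) methods for Model (1.1) are analyzed in [14, 16]. Robust alternatives use the absolute loss [1], Wilcoxon statistics [6], the quantile loss [12] or truncation [3], and [13] develops tail-adaptive tests. Yang, Zhang and Liu [17] localize multiple change points with the composite quantile regression (CQR) loss of [18]. They choose it for its efficiency: with many quantiles, CQR retains at least 70% [18], and in fact 86.4% [10], of the efficiency of LS. The latter number is the Hodges–Lehmann constant $108/125$ [9].

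These bounds compare asymptotic variances, so they describe a loss under vanishing perturbations of the coefficients. A change point of fixed size is located by a few nearby observations, each perturbed by the whole jump. This leads to our question: *does the efficiency guarantee that motivates [17] hold for localization itself, and if not, what replaces it?*

Our contributions are as follows. (**i**) We show that the CQR loss has no efficiency guarantee for localization. Its error can exceed that of LS by an arbitrarily large factor. (**ii**) We introduce a weighted CQR loss that localizes at least as well as LS does when the noise is multiplied by

$$c:=\frac{1+\sqrt2}{2}.$$

This corresponds to an efficiency of $c^{-2}=12-8\sqrt2$, and we prove that the constant is best possible. (**iii**) We derive this guarantee from a convex-order inequality that requires no density, symmetry or variance. (**iv**) We show that these comparisons determine the leading constant of the localization error of a computable estimator in high dimensions.

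Section 2 defines efficiency and Section 3 describes the estimators. Section 4 states the results and compares them with earlier work. Section 5 concludes, and the proofs are in the Appendix.

We write $x_+=\max\{x,0\}$ and $\Delta=\min_m(\eta_{m+1}-\eta_m)$. For integrable random variables, $U\preceq_{cx}U'$ means that $\mathbb E\varphi(U)\le\mathbb E\varphi(U')$ for all convex $\varphi$. The letter $c$ always denotes the constant above.

## 2. Preliminary

Take the levels $\tau_k=k/(K+1)$ and intercepts $b_1,\dots,b_K$, and let $H$ be the empirical distribution function of the intercepts. With $\rho_\tau$ the check loss, the CQR loss $K^{-1}\sum_k\rho_{\tau_k}(x-b_k)$ has derivative $H(x)-1/2$. Up to an additive constant it therefore equals

$$\mathcal L_H(x)=\int_0^x\{H(y)-\tfrac12\}\,dy .$$

This formula makes sense for any distribution function $H$. At the true intercepts $F^{-1}(\tau_k)$ we write $H=F_K$. We put $F_\infty=F$, which is the limit as $K\to\infty$. Define

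$$Z_H(x,d)=\mathcal L_H(x+d)-\mathcal L_H(x),\qquad w_H(d)=\frac{d^2}{\int\{H(y+d)-H(y)\}^2dy}=\frac{d^2}{\mathbb E(|d|-|b-b'|)_+}, \tag{2.1}$$

where $b,b'$ are independent with law $H$, and $w_H(0)=0$. Note that $|Z_H(x,d)|\le|d|/2$.

Let $D=\boldsymbol X^\top(\boldsymbol\beta_m-\boldsymbol\beta_{m-1})$ be the projected jump. Assigning one observation to the wrong side of $\eta_m$ changes the total loss by an increment $V(\varepsilon,\pm D)$, where the sign depends on the side. For LS, CQR and weighted CQR, the increments are

$$V_{LS}(x,d)=\tfrac12d^2+dx,\qquad V_K(x,d)=Z_{F_K}(x,d),\qquad V_W(x,d)=w_F(d)Z_F(x,d).$$

Let $\varepsilon'$ be an independent copy of $\varepsilon$. Then $Z_F(x,d)=\frac12\mathbb E(|x+d-\varepsilon'|-|x-\varepsilon'|)$. Since $\varepsilon-\varepsilon'$ is symmetric,

$$\mathbb EZ_F(\varepsilon,d)=\tfrac12\mathbb E(|d|-|\varepsilon-\varepsilon'|)_+,\qquad \mathbb EV_W(\varepsilon,d)=\tfrac12d^2 . \tag{2.2}$$

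Thus the weight gives CQR the same drift as LS.

The **localization exponent** of an increment $V$ is

$$I(V)=\min_{\pm}\ \sup_{t\ge0}\big\{-\log\mathbb Ee^{-tV(\varepsilon,\pm D)}\big\}\in[0,\infty].$$

Theorem 4 shows that the localization error is about $\log M/I(V)$. We abbreviate $I_K=I(V_K)$ and $I_W=I(V_W)$.

When $\mathbb E\varepsilon=0$, let $I_{LS}(s)$ be the exponent of LS under the noise $s\varepsilon$. It is nonincreasing in $s>0$, because $s\mapsto\mathbb Ee^{us\varepsilon}$ is convex with minimum at zero. The **efficiency** of $V$ is

$$\operatorname{eff}(V)=\sup\{e>0:\ I(V)\ge I_{LS}(e^{-1/2})\},\qquad\sup\emptyset=0. \tag{2.3}$$

**Remark 1.** An estimator of the coefficients has relative efficiency $e$ when it is as accurate as LS with the noise variance divided by $e$. Definition (2.3) carries this meaning over to localization. The equivalent description by sample sizes does not carry over, since the error at a fixed jump does not decrease with $n$. We also report comparisons at equal noise below.

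## 3. Methodology

### 3.1. Weighted local refinement

As in [14, 16], we start from initial estimators and relocate each change point. Suppose we have locations $\widetilde\eta_1<\dots<\widetilde\eta_{\widetilde M}$, coefficients $\widehat{\boldsymbol\beta}_m$, and intercepts $\widehat b_1,\dots,\widehat b_K$ with empirical distribution function $\widehat H$. Put $\widetilde\eta_0=0$, $\widetilde\eta_{\widetilde M+1}=n$ and $s_m=\lfloor(\widetilde\eta_{m-1}+\widetilde\eta_m)/2\rfloor$. Let $\widehat\eta_m$ be any minimizer over $t\in[s_m,s_{m+1}]\cap\mathbb Z$ of

$$\sum_{s_m<i\le t}\omega_i\,\mathcal L_{\widehat H}(Y_i-\boldsymbol X_i^\top\widehat{\boldsymbol\beta}_{m-1})+\sum_{t<i\le s_{m+1}}\omega_i\,\mathcal L_{\widehat H}(Y_i-\boldsymbol X_i^\top\widehat{\boldsymbol\beta}_m). \tag{3.1}$$

The choice $\omega_i=1$ gives the loss of [17]. We propose

$$\omega_i=w_{\widehat H}\big(\boldsymbol X_i^\top(\widehat{\boldsymbol\beta}_m-\widehat{\boldsymbol\beta}_{m-1})\big), \tag{3.2}$$

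with $K\to\infty$ at any rate. The weights add no tuning parameter. Our LS benchmark is (3.1) with the loss $x^2/2$, unit weights and the true coefficients.

### 3.2. Initial estimators

Any consistent initial estimators can be used. The following construction works for every noise distribution.

1. Divide the sample into blocks of length $\ell$, adding the remainder to the last block.
2. In each block, take differences within disjoint consecutive pairs of observations. Fit least absolute deviations to these differences subject to $\|\boldsymbol\beta\|_1\le R$, and keep the $d_0$ coordinates of largest magnitude.
3. Mark each block boundary at which the adjacent fits differ by more than $\gamma$ in $\ell_1$ norm. Of two consecutive marks, keep the first. The remaining marks are the $\widetilde\eta_m$.
4. Take $\widehat{\boldsymbol\beta}_m$ from the block containing the midpoint of $\widetilde\eta_m$ and $\widetilde\eta_{m+1}$. Take the $\widehat b_k$ to be the residual quantiles of the first block.

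## 4. Main results

### 4.1. Basic assumptions and a convex-order inequality

**Assumption 1** (Design and jumps)**.** The law $F$ does not depend on $n$, and $|X_{ij}|\le\mathfrak M$ for a constant $\mathfrak M$. There is a fixed bounded random variable $D$, not almost surely zero, such that each $\boldsymbol X^\top(\boldsymbol\beta_m-\boldsymbol\beta_{m-1})$ has the law of $D$ or of $-D$. Moreover, $M\ge1$ and $\Delta/\log(M+1)\to\infty$.

**Assumption 2** (Initial estimators)**.** With probability tending to one, $\widetilde M=M$ and $\max_m|\widetilde\eta_m-\eta_m|\le\Delta/4$. In addition, $\max_m\|\widehat{\boldsymbol\beta}_m-\boldsymbol\beta_m\|_1=o_p(1)$, and $\widehat H\to F_K$ weakly in probability. Here $K=\infty$ stands for a diverging number of levels.

The common jump law in Assumption 1 lets the error have a single limiting constant. Assumption 2 needs neither a rate nor sample splitting. The next result shows that it can be met in high dimensions; we have not optimized the power of $d_0$.

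**Proposition 2.** Suppose that Assumption 1 holds and that the eigenvalues of $\operatorname{Cov}(\boldsymbol X)$ are bounded away from zero. Suppose that each $\boldsymbol\beta_m$ has at most $d_0$ nonzero entries, all bounded by a constant $C_\beta$. Take $R=d_0C_\beta$, a constant $0<\gamma<\|D\|_\infty/(4\mathfrak M)$, and $\ell\le\Delta/20$ with $d_0^6\log(n\vee p)=o(\ell)$. If $K\to\infty$, the estimators of Section 3.2 satisfy Assumption 2 for every $F$. For fixed $K$, they do so whenever the $K$ quantiles of $F$ are unique.

The following inequality is the core of the paper.

**Theorem 3** (Hodges–Lehmann inequality at every shift)**.** For every $\varepsilon\sim F$ with mean zero and every $d\in\mathbb R$,

$$w_F(d)\int_\varepsilon^{\varepsilon+d}\{F(y)-\tfrac12\}\,dy\ \preceq_{cx}\ \frac{d^2}{2}+\frac{1+\sqrt2}{2}\,d\,\varepsilon. \tag{4.1}$$

The two sides are equal when $d=1$ and $\varepsilon$ is a centered Bernoulli$(1/\sqrt2)$ variable. Hence the constant cannot be reduced.

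The left side of (4.1) is the bounded increment $V_W(\varepsilon,d)$. The right side is the LS increment under the noise $c\varepsilon$.

### 4.2. The localization error

**Theorem 4.** Suppose that Assumptions 1–2 hold. Let $V=V_K$ for unit weights, $V=V_W$ for the weights (3.2) with $K\to\infty$, and $V=V_{LS}$ for the benchmark.

(i) For every $0<J<I(V)$ there are events $\mathcal G_n$ with $\mathbb P(\mathcal G_n)\to1$ such that, for all $m$ and $k\ge1$,

$$\mathbb P(|\widehat\eta_m-\eta_m|\ge k,\ \mathcal G_n)\le\frac{2e^{-Jk}}{1-e^{-J}} .$$

(ii) Suppose also that $M\to\infty$, that $\mathbb EV(\varepsilon,\pm D)>0$ for both signs, and that $\mathbb P\{V(\varepsilon,\pm D)<0\}>0$ for a sign attaining $I(V)$. Then, with $1/0=\infty$,

$$\frac{\max_m|\widehat\eta_m-\eta_m|}{\log M}\longrightarrow\frac1{I(V)}\quad\text{in probability.}$$

By (2.2), $V_W(\varepsilon,\pm D)$ is bounded and has positive mean. Therefore $I_W>0$ for every noise distribution, including those with no moments.

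### 4.3. The efficiency of the composite quantile loss

In this subsection $D$ is bounded and $\mathbb E\varepsilon=0$. We first show that the unweighted loss has no guarantee.

**Theorem 5.** Let $1\le K\le\infty$ and $e>0$.

(i) For standard normal noise, there is a symmetric $D$ taking four values such that $\operatorname{eff}(V_K)\le e$.

(ii) There are centered $D$ and $\varepsilon$, each taking three values, such that $I_K\le e\,I_{LS}(1)<\infty$.

By Theorem 4, part (ii) says that the CQR error can be any large multiple of the LS error on the same data. In both examples $|D|$ takes values of very different sizes. The CQR increment grows only linearly in $|D|$, so the most informative observations receive too little weight. The weights (3.2) correct this.

**Theorem 6.**

(i) For every $D$ and $F$ we have $I_W\ge I_{LS}(c)$, and hence

$$\operatorname{eff}(V_W)\ge12-8\sqrt2=0.6862\ldots$$

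If $|D|$ has only one nonzero value, as for a change in a mean or in the coefficient of a dummy variable, the same bound holds for $V_\infty$.

(ii) If $D\equiv1$ and $\varepsilon$ is centered Bernoulli$(1/\sqrt2)$, then $\operatorname{eff}(V_W)=\operatorname{eff}(V_\infty)=12-8\sqrt2$.

(iii) For every $e>12-8\sqrt2$ there are a centered $D$ and a mixture $F$ of two normal laws such that $w(d)Z_F(x,d)$ has efficiency at most $e$ for every weight function $w\ge0$.

(iv) If $F$ is a scale mixture of centered normal laws, then $I_W\ge(12-8\sqrt2)\,I_{LS}(1)$ for every $D$.

Part (iii) shows that centered covariates, smooth noise and other weights do not improve the constant. Part (iv) covers normal, Laplace and integrable Student noise. For these laws the limiting error constant of weighted CQR is at most $c^2<1.458$ times that of LS at equal noise.

In the example of part (ii), $I_\infty\approx0.365$ and $I_{LS}(1)\approx0.535$. Their ratio is about $0.68$. So the 86.4% and 70% bounds already fail for a change in a mean, whether efficiency is measured by (2.3) or at equal noise.

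### 4.4. Comparisons with related work

The bounds in [9, 10, 18], and the comparison of CQR with optimal convex losses in [5], concern local alternatives or asymptotic variances. If $F$ has a square integrable density $f$, then $w_F(d)\to1/\int f^2$ as $d\to0$, so our weights become constant in that regime. The extremal noise there has a parabolic density, whereas ours has two atoms exactly one jump apart. Efficiencies at fixed alternatives go back to Chernoff [2] and to [9, Section 3]. We know of no earlier sharp bound over all noise distributions for the Wilcoxon or CQR score at a fixed shift.

The results in [3, 6, 14, 17] give localization rates with unspecified constants, and so cannot decide questions of efficiency. Limit distributions are obtained for particular losses in [1, 12, 16], without a worst-case comparison at fixed jumps. The reduction to a two-sided random walk is due to Hinkley [8], and exponential rates for contrast estimators are studied in [7]. Theorem 4 applies these known ideas; the new results are Theorems 3, 5 and 6.

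Our statements concern the loss of [17] as used in the step (3.1). We make no claim about the error constants of the dynamic programming and binary segmentation algorithms of [17] before refinement.

## 5. Summary

The efficiency guarantee of CQR does not extend from coefficient estimation to the localization of fixed jumps. A weight computed from the fitted quantiles restores a guarantee for all bounded designs and all centered noises, while keeping exponential error bounds without moment conditions. The best such guarantee is $12-8\sqrt2$. We have not determined the sharp constant over smaller classes, such as Gaussian designs or symmetric noise.

## Appendix A. Useful lemmas

Put $\delta=c-1$ and $\vartheta=1/\sqrt2$. We repeatedly use

$$c\delta=\tfrac14,\qquad\sqrt2-c=\delta,\qquad c-\tfrac12=\vartheta .$$

Auxiliary letters are local to each proof. Lemma 8 implies Theorem 3, and Lemmas 9–10 are used to prove Lemma 8.

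**Lemma 7** (Stability)**.** (i) If $H$ gives mass at least $1/2$ to an interval of length $L$, then $w_H(d)\le4(L+|d|)$.

(ii) Let $H_n\to H$ weakly, $r_n\to0$ and $B<\infty$. Then $Z_{H_n}(x',d')-Z_H(x,d)$ and $w_{H_n}(d')Z_{H_n}(x',d')-w_H(d)Z_H(x,d)$ tend to zero uniformly over $x\in\mathbb R$, $|d|\le B$ and $|x'-x|+|d'-d|\le r_n$.

**Lemma 8** (Window inequality)**.** Let $G$ be the distribution function of a compactly supported measure of total mass $T$, and let $N(x)=G(x+1)-G(x)$. If

$$\int_{-\infty}^0G\,(N-c)\,dx>0\quad\text{and}\quad\int_0^\infty(T-G)(N-c)\,dx>0,$$

then $\int N^2dx>T$.

**Lemma 9** (Tent inequality)**.** Let $\alpha\ge1/2$, $T\ge\alpha+c$ and $h(u)=\sqrt2\min\{u/\alpha,\,(T-u)/(T-\alpha)\}$. Let $(u_j)_{j\in\mathbb Z}$ be nondecreasing, equal to $0$ for all small $j$ and to $T$ for all large $j$. With $p_j=u_{j+1}-u_j$,

$$\sum_j\{p_j(p_j-1)-h(u_j)(p_j-c)\}\ge0 .$$

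**Lemma 10** (One-sided bound)**.** Let $B\ge c$ and $\tau=\sqrt2/B$. Let $B\ge y_0\ge y_1\ge\cdots$ be eventually zero, and put

$$q_j=y_j-y_{j+1},\qquad R=\sum_{j\ge0}(q_j-c)(q_j-\tau y_j),\qquad S=R+\delta(B-c).$$

(i) If $B\le c+\delta/2$, then $R\ge(\tau-1)y_0(c-y_0)\ge-\delta(y_0-c)_+$. In particular, $S\ge0$.

(ii) If $B\ge c+\delta/2$, then $S\ge\delta^2/4$.

## Appendix B. Proof of main results

### B.1. Proof of Theorem 3

The case $d=0$ is trivial. By scaling and reflection we may take $d=1$. We may also assume that $F$ has finite support. Indeed, $\varepsilon$ is an $L^1$ limit of centered variables with finite support. The left sides of (4.1) then converge in $L^1$ by Lemma 7, and the convex order is preserved under $L^1$ limits.

Put $a=\int\{F(x+1)-F(x)\}^2dx$ and $g(x)=V_W(x,1)-1/2-cx$. By (2.2), $\mathbb Eg(\varepsilon)=0$. Almost everywhere,

$$g'(x)=\{F(x+1)-F(x)\}/a-c .$$

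Two variables with equal means are in convex order exactly when the integrals of their quantile functions over $[u,1]$ are ordered for all $u$ [15, Theorem 3.A.5]. Both sides of (4.1) are continuous nondecreasing functions of $\varepsilon$. It therefore suffices to show that

$$\Phi(u):=\int_u^1g(F^{-1}(v))\,dv\le0,\qquad0\le u\le1.$$

Suppose not. Since $\Phi(0)=\Phi(1)=0$, there is a positive maximum at some $u_0\in(0,1)$. The one-sided derivatives at $u_0$ give $g(F^{-1}(u_0))\le0\le g(F^{-1}(u_0+))$. Hence $g(x^*)=0$ for some $x^*\in[F^{-1}(u_0),F^{-1}(u_0+)]$. By Fubini's theorem,

$$\Phi(u_0)=\mathbb E[g(\varepsilon);\varepsilon>x^*]=\int_{x^*}^\infty(1-F)g'\,dx,\qquad\Phi(u_0)=-\mathbb E[g(\varepsilon);\varepsilon<x^*]=\int_{-\infty}^{x^*}Fg'\,dx .$$

So $G(x)=F(x+x^*)/a$ satisfies the hypotheses of Lemma 8 with $T=1/a$. But $\int N^2dx=a/a^2=T$, which contradicts that lemma.

For the equality case, let $\varepsilon=1-\vartheta$ with probability $\vartheta$, and $\varepsilon=-\vartheta$ otherwise. Then $a=\vartheta^2+(1-\vartheta)^2=2-\sqrt2$. The two values of $Z_F(\varepsilon,1)$ are $1/2$ and $1/2-\vartheta$. Thus $V_W(\varepsilon,1)$ is affine in $\varepsilon$, with slope $\vartheta/a=c$ and mean $1/2$. ∎

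### B.2. Proof of Theorem 4

Fix $\zeta>0$. Moving $t$ in (3.1) one step away from $\eta_m$ adds one computed increment to the criterion. Let $\mathcal G_n$ be the event that the initial locations are as in Assumption 2 and that every computed increment is within less than $\zeta$ of its ideal value $V(\varepsilon_i,\pm D_i)$.

With such initial locations, each search interval contains only one change point, at distance at least $\Delta/4-1$ from both ends. Also,

$$\max_{i,m}|\boldsymbol X_i^\top(\widehat{\boldsymbol\beta}_m-\boldsymbol\beta_m)|\le\mathfrak M\max_m\|\widehat{\boldsymbol\beta}_m-\boldsymbol\beta_m\|_1=o_p(1).$$

Lemma 7 therefore gives $\mathbb P(\mathcal G_n)\to1$. Write $V_1^\pm,V_2^\pm,\dots$ for the ideal increments on the two sides of $\eta_m$, listed outward and labelled by their laws.

(i) Choose $t_\pm>0$ and $\zeta$ such that $\mathbb Ee^{-t_\pm(V_1^\pm-\zeta)}\le e^{-J}$. On $\mathcal G_n$, a minimizer at distance $j$ forces $\sum_{i\le j}(V_i^\pm-\zeta)\le0$ on its side. By Markov's inequality this has probability at most $e^{-Jj}$. Summing over both sides and over $j\ge k$ gives the claim.

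(ii) The upper bound follows from (i) and a union bound over $m$. For the lower bound, suppose that the sign in the hypothesis is $+$. Cramér's theorem [4, Corollary 2.2.19], which needs no moment condition, gives

$$\frac1k\log\mathbb P\Big\{\sum_{i\le k}(V_i^++\zeta)\le0\Big\}\to-I_\zeta,\qquad I_\zeta=\sup_{t\ge0}\{t\zeta-\log\mathbb Ee^{-tV_1^+}\}.$$

Since $\mathbb P(V_1^+<0)>0$, this supremum can be restricted to one bounded interval for all small $\zeta$. Hence $I_\zeta\to I(V)$ as $\zeta\to0$. Fix $J'>J>I(V)$, and take $\zeta<\mathbb EV_1^-$ with $I_\zeta<J$.

Let $\mathcal A_m$ be the event that

$$\sum_{j<i\le k}(V_i^++\zeta)\le0\quad(0\le j<k),\qquad\sum_{i\le j}(V_i^--\zeta)\ge0\quad(1\le j\le k).$$

On $\mathcal A_m\cap\mathcal G_n$, the criterion at distance $k$ on the $+$ side is strictly below its value at every point within distance less than $k$. Hence $|\widehat\eta_m-\eta_m|\ge k$.

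If $k$ numbers have a nonpositive sum, then some cyclic shift of them has only nonpositive terminal sums. The first condition thus has probability at least $k^{-1}e^{-k(I_\zeta+o(1))}$. The second is independent of the first. Its probability is bounded away from zero, because the walk has positive drift. Therefore $\mathbb P(\mathcal A_m)\ge e^{-Jk}$ for large $k$.

Take $k=\lfloor\log M/J'\rfloor=o(\Delta)$. The events $\mathcal A_m$ are then independent and $Me^{-Jk}\to\infty$. At least one occurs with probability tending to one, and $J'>I(V)$ was arbitrary. ∎

### B.3. Proof of Theorem 5

(i) Let $D$ be symmetric, with $|D|=1$ with probability $\pi=\exp(-L^{3/2})$ and $|D|=L$ otherwise. Since $\mathbb P\{V_K(\varepsilon,1)<0\}>0$, there is a $t_0$, not depending on $L$, such that $\mathbb Ee^{-tV_K(\varepsilon,1)}\ge2$ for all $t\ge t_0$. For these $t$ we get $\mathbb Ee^{-tV_K(\varepsilon,D)}\ge\pi$. For $t\le t_0$ and large $L$, the same expectation is at least $e^{-t_0L/2}\ge\pi$. Hence $I_K\le\log(1/\pi)$.

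Now fix $s$ and take $t=1/(2s^2)$. For large $L$,

$$e^{-I_{LS}(s)}\le\mathbb Ee^{-D^2/(8s^2)}\le\pi e^{-1/(8s^2)}+e^{-L^2/(8s^2)}<\pi .$$

So $I_K<I_{LS}(s)$ and $\operatorname{eff}(V_K)\le s^{-2}$, where $s$ is arbitrary.

(ii) Fix $0<x\le1/4$ and $0<\nu\le1/4$, with $\nu<1/(K+1)$ if $K$ is finite. Let $\varepsilon$ equal $x$ with probability $\nu$, $-1$ with probability $\nu x$, and $0$ otherwise. Let $D=-x$ with probability $e^{-L}$. Otherwise let $D\in\{d_1,-4\}$, where $d_1=2+2x^2$, with probabilities chosen so that $\mathbb ED=0$. For large $L$ we have $\mathbb P(D=d_1)\ge1/2$.

Direct evaluation gives the following lower bounds.

| | on $\{D\ne-x\}$ | on $\{D=-x\}$ |
|---|---|---|
| $V_{LS}(\varepsilon,D)$ | $x^2$ | $-x^2$ |
| $V_{LS}(\varepsilon,-D)$ | $1$ | $-1$ |

Taking $t=L/(2x^2)$ in the first row and $t=L/2$ in the second yields $I_{LS}(1)\ge L/2-\log2$. Both increments are negative with positive probability, so $I_{LS}(1)<\infty$.

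The law $F_K$ is either $F$ or the point mass at zero. In both cases it is centered, is supported in $[-1,1]$, and has $F_K(0)\ge3/4$. Hence $V_K(-1,d_1)=x^2$ and $V_K(x,-x)\le-x/4$. Considering $t\le4L/x$ and $t>4L/x$ separately, we obtain

$$\mathbb Ee^{-tV_K(\varepsilon,D)}\ge\frac{\nu x}{2}\big(e^{-tx^2}+e^{-L+tx/4}\big)\ge\frac{\nu x}{2}e^{-4xL}.$$

Thus $\limsup_{L\to\infty}I_K/I_{LS}(1)\le8x$, and $x$ is arbitrary. ∎

### B.4. Proof of Theorem 6

(i) Condition on $D$ and apply Theorem 3 to the convex function $v\mapsto e^{-tv}$, for each sign. If $|D|$ has one nonzero value, then $V_W$ is a constant multiple of $V_\infty$, so their exponents agree.

(ii) For $1\le s\le c$ put $\phi(s)=\inf_{t\ge0}\mathbb Ee^{-t(1/2+s\varepsilon)}$. Then $-\log\phi(s)$ is the Kullback–Leibler divergence of Bernoulli$(\vartheta-1/(2s))$ from Bernoulli$(\vartheta)$. In particular, $\phi$ is strictly increasing. The opposite increment $1/2-s\varepsilon$ is always positive, so $I_{LS}(s)=-\log\phi(s)$. The equality case of Theorem 3 gives $I_W\le-\log\phi(c)<I_{LS}(s)$ for $1\le s<c$. Together with (i), this proves the claim.

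(iii) Keep this noise and fix $1\le s<c$. Let $D=1$ with probability $1-\pi$, and $D=-(1-\pi)/\pi$ otherwise. For small $\pi$, the LS increments at the second value are positive for both signs. Hence, for every $w\ge0$ and small $\pi$,

$$e^{-I_{LS}(s)}\le(1-\pi)\phi(s)+\pi<(1-\pi)\phi(c)=(1-\pi)\inf_{t\ge0}\mathbb Ee^{-tZ_F(\varepsilon,1)}\le e^{-I(wZ_F)} .$$

Now add an independent $N(0,\sigma^2)$ variable to the noise and let $\sigma\to0$. The upper bound on the left uses one finite $t$ for each sign, so it changes by $o(1)$. The variable $Z_F(\varepsilon,1)$ is bounded, and by Lemma 7 it converges in law to a limit that is negative with positive probability. The infimum on the right therefore converges as well. The strict inequality persists for small $\sigma$, uniformly in $w$, and the efficiency is at most $s^{-2}$.

(iv) Write $\Lambda(u)=\log\mathbb Ee^{u\varepsilon}=\log\mathbb Ee^{u^2\sigma^2/2}$, where $\sigma$ is the random scale. Jensen's inequality gives $\Lambda(u/c)\le\Lambda(u)/c^2$. Applying it again over $D$,

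$$\mathbb Ee^{-(t/c^2)(D^2/2+cD\varepsilon)}\le\mathbb E\big[e^{-tD^2/2+\Lambda(tD)}\big]^{1/c^2}\le\big(\mathbb Ee^{-t(D^2/2+D\varepsilon)}\big)^{1/c^2},$$

where the middle power is taken inside the expectation. So $I_{LS}(c)\ge I_{LS}(1)/c^2$, and (i) completes the proof. ∎

### B.5. Proof of Proposition 2

Consider a block with no change point and coefficient $\boldsymbol\beta_m$. For $\|\boldsymbol\beta\|_1\le R$, put $\boldsymbol v=\boldsymbol\beta-\boldsymbol\beta_m$ and $U=(\boldsymbol X-\boldsymbol X')^\top\boldsymbol v$, so that $|U|\le4\mathfrak MR$. The excess loss of one pair is $|\varepsilon-\varepsilon'-U|-|\varepsilon-\varepsilon'|$. By symmetry and Lemma 7(i), its mean is

$$\mathbb E(|U|-|\varepsilon-\varepsilon'|)_+\ge\frac{\mathbb EU^2}{4(L+4\mathfrak MR)}\gtrsim\frac{\|\boldsymbol v\|_2^2}{d_0},$$

where $L$ depends only on $F$.

The excess loss is 1-Lipschitz in $U$ and vanishes at $U=0$. Symmetrization, the contraction principle [11, Theorem 4.12] and the bounded differences inequality therefore bound its uniform empirical deviation by $O(d_0\sqrt{\log(n\vee p)/\ell})$. This holds with probability at least $1-(n\vee p)^{-2}$. Hence the fit satisfies $\|\boldsymbol v\|_2^2=O(d_0^2\sqrt{\log(n\vee p)/\ell})$.

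Keeping the $d_0$ largest coordinates at most doubles the $\ell_2$ error, and leaves an error vector with at most $2d_0$ nonzero entries. With probability tending to one, the $\ell_1$ error is thus $O\{(d_0^6\log(n\vee p)/\ell)^{1/4}\}=o(1)$ on all such blocks.

Each jump has $\ell_1$ norm at least $\|D\|_\infty/\mathfrak M>4\gamma$. A change at a block boundary is therefore marked. A change inside a block marks one or both ends of that block, and no other boundary is marked. So $\widetilde M=M$ and $|\widetilde\eta_m-\eta_m|\le\ell$, and the blocks used in Step 4 contain no change point. Finally, the residuals of the first block differ from the noises by $o_p(1)$ uniformly. The Glivenko–Cantelli theorem then gives the convergence of $\widehat H$. ∎

## Appendix C. Proofs of useful lemmas in Appendix A

We use one identity several times. Let $y_0\ge y_1\ge\cdots$ be eventually zero, and let $q_j=y_j-y_{j+1}$. Then $2\sum q_jy_j=y_0^2+\sum q_j^2$ and $\sum q_j^2=y_0^2-2\sum_{j\ge1}q_{j-1}y_j$. Hence, for every real $\tau$,

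$$\begin{aligned}\sum_{j\ge0}(q_j-c)(q_j-\tau y_j)&=\Big(1-\frac\tau2\Big)\sum_{j\ge0}q_j^2+c\tau\sum_{j\ge0}y_j-cy_0-\frac\tau2y_0^2\\&=(\tau-1)y_0(c-y_0)+\sum_{j\ge1}y_j\{c\tau-(2-\tau)q_{j-1}\}.\end{aligned}\tag{C.1}$$

### C.1. Proof of Lemma 7

(i) Since $w_H$ is even, take $d>0$. The function $H(y+d)-H(y)$ has integral at least $d/2$ over some interval of length $L+d$. The Cauchy–Schwarz inequality gives the bound.

(ii) If the Lévy distance between $H_n$ and $H$ is less than $\epsilon$, then $|Z_{H_n}(x,d)-Z_H(x,d)|\le\epsilon(1+|d|)$. As $Z_H$ is Lipschitz, the first claim follows.

The denominators in (2.1) are 1-Lipschitz in $d$, positive for $d\ne0$, and converge pointwise. So $w_{H_n}\to w_H$ uniformly on compact sets that exclude zero, and $w_H$ is continuous there. Near zero, part (i) shows that both weighted increments are $O(|d|+r_n)$, uniformly for large $n$. This proves the second claim. ∎

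### C.2. Proof of Lemma 8

Put $\alpha=G(0)$. The second hypothesis forces $N(x)>c$ for some $x\ge0$, so $T>\alpha+c$. For $z\in[0,1)$ put $u_j=G(z+j)$ and $p_j=u_{j+1}-u_j$. Then $u_{-1}\le\alpha\le u_0$.

We will find $\lambda,\nu>0$, depending only on $\alpha$ and $T$, such that

$$\mathcal E:=\sum_j\{p_j(p_j-1)-\omega_j(p_j-c)\}\ge0,\qquad\omega_j=\begin{cases}\lambda u_j,&j<0,\\\nu(T-u_j),&j\ge0.\end{cases}\tag{C.2}$$

Integrating (C.2) over $z$ shows that $\int N^2dx-T$ is at least a positive combination of the two integrals in the hypothesis. This proves the lemma.

**Case 1: $\alpha\ge1/2$.** Take $\lambda=\sqrt2/\alpha$ and $\nu=\sqrt2/(T-\alpha)$. Then (C.2) is Lemma 9.

**Case 2: $\alpha<1/2\le T-c$.** Take $\lambda=2\sqrt2$ and $\nu=\sqrt2/(T-1/2)<2$. Let $h$ be the function in Lemma 9 with $1/2$ in place of $\alpha$. We have $\omega_j\ge h(u_j)$, with equality unless $j\ge0$ and $u_j<1/2$. If every such index has $p_j\le c$, then (C.2) follows from Lemma 9.

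Otherwise there is a unique $i\ge0$ with $u_i<1/2$ and $p_i>c$. For $j<i$ we have $p_j\le1/2$, and so $\omega_j(c-p_j)\ge\lambda\vartheta u_j\ge2u_jp_j$. The terms with $j<i$ therefore sum to at least $u_i^2-u_i$. With $v=u_{i+1}$, the terms with $j\le i$ sum to at least $f(u_i)$, where

$$f(u)=u(u-1)+(v-u)(v-u-1)-\nu(T-u)(v-u-c).$$

Differentiating gives

$$f'(u)=-(2-\nu)\{(v-u-c)+(\tfrac12-u)\}.$$

Hence $f(u_i)\ge f(u^*)$ for $u^*=\min\{1/2,\,v-c\}$. At $u^*$, either $\nu(T-u^*)=h(u^*)$ or $v-u^*-c=0$. For $j>i$ we have $\omega_j=h(u_j)$. So $\mathcal E$ is at least the sum in Lemma 9 for the sequence $\dots,0,u^*,u_{i+1},u_{i+2},\dots$, which is nonnegative.

**Case 3: $\theta:=T-c<1/2$.** Here $\alpha<\theta$ and $c>2\theta$. Take $\lambda=2(c-\theta)/\theta$ and $\nu=2(c-\theta)/c$. Put $P=u_{-1}$ and $Q=T-u_0$, so that $p_{-1}=T-P-Q$. We bound

$$\mathcal E+T=\sum_j\{p_j^2-\omega_j(p_j-c)\}.$$

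For $j\le-2$ we have $p_j\le\theta$, and so $\lambda(c-p_j)\ge2(c-\theta)^2/\theta\ge2p_j$. These terms sum to at least $\sum_{j\le-2}(p_j^2+2u_jp_j)=P^2$.

For $j\ge0$, apply (C.1) with $y_j=T-u_j$ and $\tau=\nu$. Each expression in braces there is at least

$$c\nu-(2-\nu)T=\frac2c(c^2-2c\theta-\theta^2)\ge\frac2c\Big(c^2-c-\frac14\Big)=0 .$$

These terms therefore sum to at least $Q^2-\nu Q(Q-c)$.

Writing $P=\theta x$ and $Q=cy$ and expanding, we get

$$\begin{aligned}\mathcal E+T&\ge P^2+p_{-1}^2+Q^2-\lambda P(p_{-1}-c)-\nu Q(Q-c)\\&=c^2+\theta^2+2c\theta(x+y-1)^2+2c(c-2\theta)xy\ \ge\ c^2+\theta^2 .\end{aligned}$$

Since $c^2+\theta^2-T=(\theta-1/2)^2$, (C.2) follows. ∎

### C.3. Proof of Lemma 9

Call the sum $\mathcal E$, and shift the indices so that $u_{-1}\le\alpha\le u_0$. Put $l_j=u_{-1-j}/\alpha$ for $j\ge0$. We apply Lemma 10 twice:

- to the sequence $(B_1l_j)_{j\ge0}$, with $B_1=\alpha+\vartheta\ge c$;
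- to the sequence $(T-u_j)_{j\ge0}$, with $B_2=T-\alpha\ge c$.

Denote the resulting quantities by $\tau_i,R_i,S_i$, and the first terms of the sequences by $x_1=B_1l_0$ and $x_2=T-u_0$. Put

$$b_i=B_i-c,\qquad b=b_1+b_2=T-c-\tfrac12,\qquad v=c-x_1-x_2 .$$

Since $p(p-1)-h(p-c)=(p-c)(p-h)+\delta p$, the terms with $j\ge0$ sum to $R_2+\delta x_2$.

For the other terms, use $2\sum l_{j+1}(l_j-l_{j+1})=l_0^2-\sum(l_j-l_{j+1})^2$. The terms with $j<0$ then sum to

$$\alpha B_1\sum_{j\ge0}(l_j-l_{j+1})^2+\sqrt2c\sum_{j\ge0}l_j-\vartheta\alpha l_0^2+p_{-1}^2-2\vartheta l_0p_{-1}-u_0 .$$

By the first line of (C.1), this equals $R_1+cx_1+(p_{-1}-\vartheta l_0)^2-u_0$. Moreover, $p_{-1}-\vartheta l_0=T-x_1-x_2=v+b+1/2$. Adding the two parts gives

$$\mathcal E=R_1+R_2+(v+b)^2-\delta v=S_1+S_2+(v+b)^2-\delta(v+b). \tag{C.3}$$

In particular, $\mathcal E\ge S_1+S_2-\delta^2/4$. If either $B_i\ge c+\delta/2$, Lemma 10 finishes the proof. Otherwise Lemma 10(i) applies to both sequences, and $\tau_i\ge1$.

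If $v\le0$, then $R_1+R_2\ge-\delta\sum_i(x_i-c)_+\ge\delta v$. Thus $\mathcal E\ge0$ by (C.3).

If $v>0$, then $c-x_i\ge v$, so $R_i\ge v(\tau_i-1)x_i$. We also have $(\tau_i-1)c=\delta-\sqrt2b_i/B_i\ge\delta-2b_i$. Since $x_i\le c$, it follows that $(\tau_i-1)x_i\ge\delta x_i/c-2b_i$. Substituting in (C.3),

$$\mathcal E\ge v\{\delta(1-v/c)-2b\}+v(v+2b)-\delta v=v^2(1-\delta/c)\ge0 .\qquad∎$$

### C.4. Proof of Lemma 10

(i) Here $B<\sqrt2$, so $1<\tau<2$. We have $(2-\tau)q_{j-1}\le2B-\sqrt2\le c\le c\tau$, and (C.1) gives the first inequality. The second follows from $(\tau-1)y_0\le\sqrt2-B\le\delta$. Since $y_0\le B$, we get $S\ge0$.

(ii) Write $-R=\sum_j(c-q_j)(q_j-\tau y_j)$. Call a term *high* if $\tau y_j>c$, and *low* otherwise. A high term is positive only if $c<q_j<\tau y_j$, and it is then at most $(\sqrt2-c)^2/4=\delta^2/4$.

Suppose first that $B\le\sqrt2$. Then at most one $q_j$ exceeds $c$. Every low term is nonpositive, because $q_j\le y_j\le\tau y_j\le c$. Hence $S\ge\delta(B-c)-\delta^2/4\ge\delta^2/4$.

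Now let $B>\sqrt2$. The levels $y_j$ of the positive high terms lie in $(c/\tau,B]$ and are more than $c$ apart. Their number is therefore at most $1+B\delta/(\sqrt2c)\le1+B/8$.

The low terms form a tail of the sequence. After relabelling, their sum has the form

$$Q=\sum_{j=1}^k(c-q_j)\Big(q_j-\tau\sum_{i=j}^kq_i\Big),\qquad q_j\ge0,\quad\tau\sum_{j=1}^kq_j\le c .$$

Maximize $Q$ over all such vectors of at most the given length, and choose a maximizer of least length $k$. If $k=0$, then $Q=0$. Suppose that $k\ge1$. A zero coordinate contributes a nonpositive term and could be deleted without changing the other terms. If $\tau\sum q_j=c$, the first term is $-(c-q_1)^2$ and could also be deleted. So the maximizer is an interior point.

Put $r=2/\tau-1=\sqrt2B-1>1$, and write $q_j=\bar q+v_j$ with $\sum v_j=0$. The first line of (C.1) gives

$$(r+1)Q=k(r-k)\,\bar q(c-\bar q)+\sum_{j=1}^k\{c(k+1-2j)v_j-rv_j^2\}.$$

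If $k>r$, this is strictly convex in $\bar q$, which is impossible at an interior maximum. So $x:=r-k\ge0$. Maximizing each quadratic separately, and using $\sum(k+1-2j)^2=k(k^2-1)/3$, we get

$$Q\le\frac{c^2}{4(r+1)}\Big\{k(r-k)+\frac{k(k^2-1)}{3r}\Big\}=\frac{c^2}{12}\Big\{r-1+\frac{x-x^3}{r(r+1)}\Big\}.$$

The last fraction is nonpositive if $x\ge1$. If $x<1$, then $r\ge1+x$ and $r+1\ge2$, so it is at most $x(1-x)/2\le1/8$. In all cases, including $k=0$, the low terms sum to at most $\frac{c^2}{12}(\sqrt2B-\frac{15}8)$. Therefore

$$S\ge\delta B-\frac14-\frac{c^2}{12}\Big(\sqrt2B-\frac{15}8\Big)-\frac{\delta^2}4\Big(1+\frac B8\Big)\ge0.034B-0.0331>0.014 .$$

Since $\delta^2/4<0.011$, the proof is complete. ∎
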